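\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Xs}{X^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{argmin}

\title[Log-det IRLS at the exact phase transition]{Log-Det Iteratively Reweighted Least Squares Attains the Exact Gaussian Phase Transition for Wide Matrices}
\author{Claude}
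\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix in $\R^{n\times m}$ of rank $r$ has $r(n+m-r)$ degrees of freedom. Kr\"amer observed numerically that log-det iteratively reweighted least squares (IRLS-$0$) keeps recovering such matrices down to this very number of measurements if its regularization parameter $\gamma$ is lowered slowly enough. We prove this for Gaussian measurements of wide matrices, meaning that $m$ exceeds a fixed power of $n$, of the condition number and of the inverse failure probability. The unmodified algorithm, started at the solution of least norm with a large enough $\gamma$, then converges to the given matrix with high probability from exactly $r(n+m-r)$ measurements. It is not told the rank. With $k\geq0$ additional measurements, up to a total of $(n-\frac12)m$, it suffices that $\gamma$ decreases to zero and loses at most a fraction of order $(k+1)/m$ per step, up to a factor polynomial in the same three quantities. With one measurement below the count, every method fails on almost every matrix, so the phase transition has width zero. The proof combines a sorting property of the weights with a trapping argument based on the smallest singular values of Gaussian matrices. The square case remains open.
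\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
For a linear operator $\cL:\R^{n\times m}\to\R^\ell$, $n\le m$, and measurements $y\in\R^\ell$, affine rank minimization (ARM) asks for an element of
\[
 \argmin_{X\in\R^{n\times m}}\ \rank(X)\quad\text{subject to}\quad \cL(X)=y .
\]
We consider $y=\cL(\Xs)$ for a reference solution $\Xs$ of rank $r<n$ and a \emph{Gaussian} operator, that is, one whose matrix has independent standard normal entries. The variety $V_{\le r}$ of matrices of rank at most $r$ has dimension
\[
 \dim(V_{\le r})=r(n+m-r).
\]
Fewer measurements cannot determine a generic $\Xs$, whereas one more does \cite{BGMV}. In experiments with $n=m=12$ and $r=3$, Kr\"amer \cite{Kr} saw this algebraic threshold in the output of a plain descent method. Provided that its regularization parameter was lowered very slowly, IRLS-$0$ often recovered $\Xs$ from $63=\dim(V_{\le 3})$ measurements, and never from $62$. We show that for wide matrices, this is a theorem.

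\subsection{Approaches to recovery from few measurements}
Nuclear norm minimization has a precisely known phase transition \cite{ALMT,DGM}, which lies above $\dim(V_{\le r})$. For $m\gg n$, it is located at about $(2-r/n)\,rm$. Guarantees for nonconvex methods likewise lose a factor. A recent example is the bound $O(r(n+m)\cond(\Xs)^2)$ for the Riemannian Gauss--Newton method \cite{WCXY}. Recovery at or near the dimension count has been reported for a Bayesian method \cite{XW} and for approximate message passing \cite{RG}, on the basis of simulations and, in the latter case, state evolution.

The log-det heuristic goes back to \cite{FHB}, and iteratively reweighted least squares for matrices to \cite{FRW,MF}. Global recovery is known for the convex version IRLS-$1$ under a null space property \cite{FRW,MF}, by now with linear rates \cite{KMS}. Nonconvex versions with two-sided weights converge superlinearly once they are close to $\Xs$ \cite{KS,KM}. For IRLS-$0$ itself, the results in \cite{MF,Kr} concern descent and the approach to stationary points, and do not say which of these is reached. The method has reappeared as a linear recursive feature machine \cite{RBD,CKLR}, and exact asymptotics are available for vector versions that draw fresh measurements in each step \cite{KRM}. We know of no published guarantee for any of these algorithms at $\ell=\dim(V_{\le r})$.

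\subsection{Iteratively reweighted least squares (IRLS-0)}
The objective functions are
\[
 f_\gamma(X):=\log\det(XX^T+\gamma I),\qquad \gamma>0 .
\]
For a positive definite $D\in\R^{n\times n}$, let $X_D$ minimize $\|D^{-1/2}X\|_F$ on $\cL^{-1}(y)$. Given a weakly decreasing sequence $\gamma^{(i)}>0$, IRLS-$0$ with the canonical starting value \cite{Kr} is
\begin{equation}\label{eq:irls}
 X^{(0)}:=X_I,\qquad X^{(i+1)}:=X_{D^{(i)}},\qquad D^{(i)}:=X^{(i)}(X^{(i)})^T+\gamma^{(i)}I .
\end{equation}
We recall its descent property (cf.\ \cite{FRW,MF,Kr}). Let $X\in\cL^{-1}(y)$ and $W=(XX^T+\gamma I)^{-1}$. Concavity of $\log\det$ gives
\[
 f_\gamma(X+\Xi)\le f_\gamma(X)+2\langle WX,\Xi\rangle+\|W^{1/2}\Xi\|_F^2 ,
\]
and the update $X^+$ of $X$ minimizes the right-hand side over $\Xi\in\ker\cL$. Hence $f_\gamma\le f_\gamma(X)$ on the whole segment from $X$ to $X^+$, and
\begin{equation}\label{eq:descent}
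 f_\gamma(X)-f_\gamma(X^+)\ \ge\ \|W^{1/2}(X^+-X)\|_F^2\ \ge\ \frac{\langle WX,\Xi\rangle^2}{\|W^{1/2}\Xi\|_F^2},
 \qquad 0\ne\Xi\in\ker\cL .
\end{equation}

\subsection{The exact phase transition}
The normalization $\sigma_1(\Xs)=1$ in the following main result only fixes the unit of $\gamma$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Xs\in\R^{n\times m}$ have rank $1\le r<n$ and $\sigma_1(\Xs)=1$. Let $\delta\in(0,1)$ and $Q:=2n\,\delta^{-1}\sigma_r(\Xs)^{-2}$. Assume that
\[
 m\ge Q^C,\qquad \ell=r(n+m-r)+k\le(n-\tfrac12)\,m,\qquad k\in\{0,1,2,\ldots\},
\]
and let $\cL$ be Gaussian. Then with probability at least $1-\delta$, the following holds simultaneously for all sequences with
\begin{equation}\label{eq:schedule}
 \gamma^{(0)}\ge1,\qquad \gamma^{(i)}\to0,\qquad 1-\varepsilon\le\frac{\gamma^{(i+1)}}{\gamma^{(i)}}\le1,
 \qquad\text{where }\ \varepsilon:=\frac{k+1}{Q^C\,m}.
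\end{equation}
The iterates \eqref{eq:irls} converge to $\Xs$, and for all $i\geq 0$,
\begin{equation}\label{eq:rate}
 \|X^{(i)}-\Xs\|_F^2\le Q^C\min\Big\{\sqrt{\gamma^{(i)}},\ \frac{m}{k+1}\,\gamma^{(i)}\Big\}.
\end{equation}
\end{theorem}

For $\gamma^{(i)}=(1-\varepsilon)^i$, accuracy $\xi\in(0,1)$ is thus reached after $O(\varepsilon^{-1}\log(m/\xi))$ least squares problems, which is polynomial in $m$. The rate of decline admitted by \eqref{eq:schedule} is proportional to $k+1$. This agrees with the finding in \cite{Kr} that fewer measurements call for slower decay. For the random reference solutions used there, we obtain the following.

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ with the following property. Let $1\le r<n\le m^c$, and let $\Xs=G_1G_2$, where $G_1\in\R^{n\times r}$, $G_2\in\R^{r\times m}$ and $\cL$ are independent and Gaussian. Let $\gamma^{(i)}=\nu^i\|y\|_2^2$ for a given $\nu\in[1-m^{-3/2},1)$. Then
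\[
 \mathbb P\big(X^{(i)}\to\Xs\big)=
 \begin{cases}
  0, & \ell<\dim(V_{\le r}),\\
  1-o(1), & \dim(V_{\le r})\le\ell\le(n-\frac12)m,
 \end{cases}
\]
as $m\to\infty$, uniformly in $n$, $r$, $\ell$ and $\nu$.
\end{corollary}

\subsection{Contributions and organization of this paper}
For $k=0$, the restriction of $\cL$ to the tangent space of $V_{\le r}$ at $\Xs$ is a square Gaussian matrix, whose condition number is of order $\ell$. Restricted isometry is therefore unavailable even locally. We proceed as follows.
\begin{itemize}
 \item In Section~\ref{sec:global}, we treat all $\gamma$ down to a small value that does not depend on $m$. We show that the eigenspaces of the weights stay sorted like those of $\Xs(\Xs)^T$, however long the iteration runs (Proposition~\ref{prop:sorted}). This excludes the undesired stationary points (Proposition~\ref{prop:entry}).
 \item In Section~\ref{sec:local}, we construct neighborhoods of $\Xs$ that shrink with $\gamma$ and in which each step makes quantified progress (Proposition~\ref{prop:local}). This covers the passage of $\sqrt\gamma$ through the smallest singular values of $\cL$ on the tangent space.
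 \item In Section~\ref{sec:conv}, we combine both parts and prove Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Example~\ref{ex:nonunique} shows that IRLS-$0$ selects $\Xs$ even in cases where ARM has further solutions.
\end{itemize}
The two probabilistic lemmas are proved in Appendix~\ref{sec:app}.

\subsection{Conventions}\label{sec:conventions}
We work under the assumptions of Theorem~\ref{thm:main}. The iterates do not depend on the scale of $\cL$, so we give its entries variance $1/\ell$. By orthogonal invariance, $\Xs$ may be assumed diagonal with decreasing, nonnegative entries. The nonzero eigenvalues of $\Sigma:=\Xs(\Xs)^T$ lie in $[1/Q,1]$. We write $X_{[r]}$ for the first $r$ columns of $X$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the operator norm.

We use one auxiliary parameter $R:=Q^{c_1}$. First the absolute constant $c_1$ is chosen large, and then $C$ is chosen large in terms of $c_1$. We write $x\lesssim z$ or $x=O(z)$ if $|x|\le Q^cz$, and $x\lesssim_Rz$ or $x=O_R(z)$ if $|x|\le R^cz$. In both cases, $c$ is an absolute constant that \emph{depends neither on $c_1$ nor on $C$}. So a term $O(1/R)$ is below any required fixed power of $1/Q$. As $\varepsilon\le nQ^{-C}$, a term $O_R(m^{-1/16}+\sqrt\varepsilon)$ is below any required fixed power of $1/R$. Finally, we set
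\begin{gather*}
 \alpha:=\ell/m\in[r,n-\tfrac12],\qquad \gamma_*:=R^{-20},\qquad q:=\lceil R^{-3}\ell\rceil,\\
 h:=\ell-r(m-r)=nr+k,\qquad h_*:=\min\{h,q\},\qquad
 \beta=\beta(\gamma):=\min\{\sqrt\gamma,\ \gamma\ell/h_*\}.
\end{gather*}
Here $nr\le h_*\le q\le\ell/2$ and $q<r(m-r)$. Moreover,
\begin{equation}\label{eq:beta}
 \frac{h_*}{\ell}\ge\frac{k+1}{R^3nm},\qquad \gamma\le\beta\le\sqrt\gamma\quad(\gamma\le1),\qquad
 \beta(\nu\gamma)\ge\nu\beta(\gamma)\quad(0<\nu\le1).
\end{equation}

\section{Wide limit and global behavior}\label{sec:global}
The state of IRLS-$0$ is an $n\times n$ matrix, while each update averages over $m\gg n$ columns. Updates are therefore nearly deterministic, uniformly in the state.

\subsection{Deterministic model of an update}
For $D\succ0$, let $\kappa=\kappa(D)>0$ be the unique solution of $\tr D(D+\kappa I)^{-1}=\alpha$, and define
\[
 S=S(D):=D(D+\kappa I)^{-1},\qquad t=t(D):=\frac{\tr\Sigma(I-S)^2}{\tr S(I-S)} .
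\]
Comparing $D$ with multiples of the identity gives
\begin{equation}\label{eq:kappa}
 \lambda_{\min}(D)/(2n)\le\kappa\le n\,\lambda_{\max}(D).
\end{equation}
In particular, $\cond(D)\le R^{22}$ implies $S\succeq R^{-24}I$ and $I-S\succeq R^{-24}I$. The quantities $\kappa$ and $t$ are the effective regularization and noise level familiar from minimum norm interpolation \cite{HMRT}. We need the following uniform version of those formulas.

\begin{lemma}\label{lem:model}
With probability at least $1-\delta/2$, all $D\succ0$ with $\cond(D)\le R^{22}$ satisfy
\[
 (X_D)_{[r]}=S\Xs_{[r]}+O_R(m^{-1/8}),\qquad X_DX_D^T=S(\Sigma+tI)S+O_R(m^{-1/8}).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{sec:app}. \end{proof}

We assume this event in the rest of the section.

\subsection{Sorted weights}
The errors in Lemma~\ref{lem:model} cannot simply be summed up, since the number of steps is unbounded. We show instead that the model corrects the one kind of error that matters, namely a rotation of the eigenspaces. The effect resembles that of Brockett's sorting flows \cite{Br}.

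Given $0<g\le1/Q$, we cut the decreasing eigenvalues of $\Sigma$ at every gap of size at least $g$. This partitions $n\times n$ matrices into blocks. The spectrum of each diagonal block $\Sigma_a$ has diameter at most $ng$, and the last block is the zero matrix of size $n-r$. A symmetric matrix $N$ is called \emph{sorted} if it is block diagonal and $\lambda_{\min}(N_a)\ge\lambda_{\max}(N_b)$ for all $a<b$. A \emph{tilt} is a skew-symmetric matrix $\Omega$ with vanishing diagonal blocks. On tilts, we use the norm
\[
 \|\Omega\|_\Sigma^2:=\sum_{a<b}\langle\Omega_{ab},\,\Sigma_a\Omega_{ab}-\Omega_{ab}\Sigma_b\rangle,
 \qquad \tfrac g2\|\Omega\|^2\le\|\Omega\|^2_\Sigma\le\|\Omega\|^2 .
\]
Brackets $[\cdot,\cdot]$ denote commutators.

\begin{lemma}\label{lem:sort}
Let $g=R^{-c_2}$ for a sufficiently large absolute constant $c_2$. Let $S$ be sorted with $R^{-24}I\preceq S\preceq I$, let $0\le t\le n$ and $N':=S(\Sigma+tI)S$. If two tilts satisfy $[N',\Delta]=S[\Sigma,\Omega]S$, then
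\[
 \|\Omega-\Delta\|_\Sigma^2\le(1-g^2)\,\|\Omega\|^2_\Sigma .
\]
\end{lemma}
\begin{proof}
The blocks decouple, so we fix $a<b$ and write $\Omega,\Delta$ for $\Omega_{ab},\Delta_{ab}$. No implied constant in this proof depends on $g$. With $P_a:=\Sigma_a+tI$ and $P_b:=\Sigma_b+tI$, consider the self-adjoint operators
\[
 \cS(\Xi):=S_a\Xi S_b^{-1},\qquad \cB(\Xi):=\Xi-P_a^{-1}\Xi P_b .
\]
They satisfy $1\preceq\cS\preceq R^{24}$ and $g/(n+1)\preceq\cB\preceq1$. Moreover, $\cB$ commutes with multiplication by $P_a$ from the left. The block contributes $v(\Omega):=\langle\Omega,P_a\cB\Omega\rangle$ to the squared norm.

Let $\psi:=\cB\Omega$ and $u:=\cS^{-1}\Delta$. The assumed equation reads
$S_aP_aS_a\Delta-\Delta S_bP_bS_b=S_aP_a\psi S_b$, or equivalently
\begin{equation}\label{eq:psi}
 \psi=(\cS-\cS^{-1})\Delta+\cB u .
\end{equation}
Since $(1-\cS^{-1})^2\preceq\cS-\cS^{-1}$, it follows that
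\begin{align*}
 \eta:=2\langle\Delta,\psi\rangle-\langle\Delta,\cB\Delta\rangle
 &=2\langle\Delta,(\cS-\cS^{-1})\Delta\rangle+\langle u,\cB u\rangle-\langle\Delta-u,\cB(\Delta-u)\rangle\\
 &\ge\langle\Delta,(\cS-\cS^{-1})\Delta\rangle+\langle u,\cB u\rangle .
\end{align*}
Together with \eqref{eq:psi}, this yields $\|\psi\|^2\lesssim_R\eta$ and $\|\Delta\|^2\lesssim_R\|u\|^2\lesssim_R\eta/g$. Let $\lambda:=\|P_a\|_2\ge1/Q$. Then $0\preceq\lambda I-P_a\preceq ngI$, and thus
\[
 v(\Omega)-v(\Omega-\Delta)=2\langle\Delta,P_a\psi\rangle-\langle\Delta,P_a\cB\Delta\rangle
 \ge\lambda\eta-2ng\|\Delta\|\|\psi\|\ge\big(\lambda-O_R(\sqrt g)\big)\eta .
\]
For large $c_2$, this is at least $\eta/(2Q)$. On the other hand, $P_a\cB\succeq g$ implies $v(\Omega)\le\|P_a\psi\|^2/g\lesssim_R\eta/g$. The decrease is hence $\gtrsim_Rg\,v(\Omega)$, and at least $g^2v(\Omega)$ for large $c_2$.
\end{proof}

We fix this value of $g$, so that from now on $1/g\lesssim_R1$.

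\begin{proposition}\label{prop:sorted}
For $i=0$ and for every $i\ge1$ with $\gamma^{(i-1)}\ge\gamma_*/2$, we have
\[
 X^{(i)}(X^{(i)})^T=e^{\Omega}Ne^{-\Omega}
\]
for a sorted matrix $0\preceq N\preceq(n+2)I$ and a tilt with $\|\Omega\|_\Sigma\le m^{-1/16}$.
\end{proposition}
\begin{proof}
Let $N$ and $\Omega$ be as stated, $\gamma\ge\gamma_*/2$ and $D:=e^\Omega(N+\gamma I)e^{-\Omega}$. It suffices to show that $X_DX_D^T$ again has the stated form. This includes $X^{(0)}$, for which $N=\Omega=0$ and $\gamma=1$.

We have $\cond(D)\le1+2(n+2)/\gamma_*\le R^{22}$. Let $S$ and $t$ belong to $N+\gamma I$. Then $S$ is sorted, so its $r$ largest eigenvalues $s_1\ge\ldots\ge s_r$ belong to the first $r$ coordinates. From $r\le\tr S\le r-1+ns_r$, we obtain
\begin{equation}\label{eq:sr}
 s_r\ge\frac1n,\qquad t\le\frac{\sum_{j\le r}(1-s_j)^2}{\sum_{j\le r}s_j(1-s_j)}\le n .
\end{equation}
Consequently, $N':=S(\Sigma+tI)S\preceq(n+1)I$. For $a<b$, we further have
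\begin{equation}\label{eq:gap}
 \lambda_{\min}(N'_a)-\lambda_{\max}(N'_b)\ge\lambda_{\min}(S_a)^2\big(\lambda_{\min}(\Sigma_a)-\lambda_{\max}(\Sigma_b)\big)\ge g/n^2 .
\end{equation}
Now $S(D)=e^\Omega Se^{-\Omega}$. Also $t(D)=t+O_R(\|\Omega\|^2)$, because the linear term $\tr([\Sigma,\Omega](I-S)^2)$ vanishes. By \eqref{eq:gap}, there is a unique tilt $\Delta$ as in Lemma~\ref{lem:sort}. Lemma~\ref{lem:model} then gives
\begin{equation}\label{eq:update}
\begin{aligned}
 X_DX_D^T&=N'+[\Omega,N']+S[\Sigma,\Omega]S+O_R(m^{-1/8})\\
 &=N'+[\Omega-\Delta,N']+O_R(m^{-1/8}).
\end{aligned}
\end{equation}
Consider the map $(\Omega^+,N^+)\mapsto e^{\Omega^+}N^+e^{-\Omega^+}$ from pairs of a tilt and a block diagonal symmetric matrix to symmetric matrices. By \eqref{eq:gap}, its derivative at $(0,N')$ has an inverse of norm $\lesssim_R1$. Its second derivative is $\lesssim1$ within distance one. By the inverse function theorem, \eqref{eq:update} has a preimage with
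\[
 \Omega^+=\Omega-\Delta+O_R(m^{-1/8}),\qquad N^+=N'+O_R(m^{-1/8}).
\]
The matrix $N^+$ is sorted by \eqref{eq:gap}, and $0\preceq N^+\preceq(n+2)I$. Lemma~\ref{lem:sort} yields
\[
 \|\Omega^+\|_\Sigma\le(1-g^2/2)\,m^{-1/16}+O_R(m^{-1/8})\le m^{-1/16}. \qedhere
\]
\end{proof}

\subsection{Approximately stationary points}
Under slow decay, some iterate with $\gamma$ close to $\gamma_*$ is almost stationary. Sortedness forces it to be close to $\Xs$. From here on, $X_{11},X_{12},X_{21},X_{22}$ denote the parts of $X$ obtained by splitting rows and columns after index $r$.

\begin{proposition}\label{prop:entry}
There is an index $i_1\ge1$ with $\gamma_*/2\le\gamma^{(i_1-1)}\le\gamma_*$ such that $X=X^{(i_1)}$ and $\gamma=\gamma^{(i_1)}$ satisfy
\[
 \|X_{[r]}-\Xs_{[r]}\|\lesssim\beta,\qquad \|X_{12}\|^2\lesssim\beta,\qquad\|X_{22}\|^2\lesssim\gamma\beta .
\]
\end{proposition}
\begin{proof}
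By \eqref{eq:schedule}, at least $\lfloor1/(2\varepsilon)\rfloor$ consecutive indices have $\gamma^{(i)}\in[\gamma_*/2,\gamma_*]$. During these steps, the objective lies between $n\log(\gamma_*/2)$ and $n\log(n+3)$, and $W\succeq I/(n+3)$. As $f_\gamma$ increases with $\gamma$, we can sum \eqref{eq:descent} over these steps. Thus one of the indices satisfies $\|X^{(i+1)}-X^{(i)}\|\lesssim_R\sqrt\varepsilon$. We set $i_1:=i+1$. It suffices to prove the bounds with $\gamma:=\gamma^{(i)}$, since $\gamma$ and $\beta$ change at most by a factor two in one step.

We use the notation of the previous proof for this step. By \eqref{eq:update},
\[
 N=S(\Sigma+tI)S+O_R(m^{-1/16}+\sqrt\varepsilon),
\]
and errors of this size are below $\gamma^2$. Choose an orthonormal eigenbasis of $N$ that respects the blocks. Let $d_1\ge\ldots\ge d_n$ be the eigenvalues of $N+\gamma I$ and $s_j=d_j/(d_j+\kappa)$ those of $S$. Let $\theta_j$ be the diagonal entries of $\Sigma$ in this basis, so $\theta_j\in[1/Q,1]$ for $j\le r$ and $\theta_j=0$ for $j>r$. Then $\tilde\gamma_j:=d_j-s_j^2(\theta_j+t)\in[0,2\gamma]$, and
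\begin{align}
 s_j(1-s_j)(\theta_j+t)&=\kappa\,(1-\tilde\gamma_j/d_j)\le\kappa,\label{eq:fix1}\\
 t\sum_{j\le n}s_j(1-s_j)&=\sum_{j\le r}(1-s_j)^2\theta_j .\label{eq:fix2}
\end{align}
In \eqref{eq:fix2}, we drop the terms $j>r$ and add $t\sum_{j\le r}(1-s_j)^2$ to both sides. With \eqref{eq:fix1}, this gives
\[
 t\sum_{j\le r}(1-s_j)\le\sum_{j\le r}(1-s_j)^2(\theta_j+t)\le\frac\kappa{s_r}\sum_{j\le r}(1-s_j),
\]
that is, $t\le\kappa/s_r\le n\kappa$. For $j>r$, sortedness provides $s_j\le s_r$. So \eqref{eq:fix1} and \eqref{eq:sr} imply
\[
 1-\frac{\tilde\gamma_j}{d_j}\le\frac{s_j(1-s_j)}{s_r}\le\min\{ns_j,1-s_j\}\le\frac n{n+1}.
\]
Therefore
\begin{equation}\label{eq:null}
 \kappa s_j\le d_j\lesssim\gamma,\qquad j>r .
\end{equation}
Next, $\alpha-r=(h-r^2)/m\ge h/(n\ell)$ since $h\ge nr$, and $1-s_1=\kappa/(d_1+\kappa)\gtrsim\kappa$ by \eqref{eq:kappa}. Hence
\[
 \sum_{j>r}s_j=\alpha-r+\sum_{j\le r}(1-s_j)\gtrsim\frac h\ell+\kappa .
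\]
By \eqref{eq:null}, we get $\kappa(h/\ell+\kappa)\lesssim\gamma$, and thereby $t\lesssim\kappa\lesssim\beta$.

For $j\le r$, we have $d_j\ge s_j^2\theta_j\gtrsim1$, so $1-s_j\lesssim\kappa$. For $j>r$, we have $1-s_j\gtrsim1$ by \eqref{eq:kappa} and \eqref{eq:null}. Then \eqref{eq:fix2} gives $ts_j\lesssim\kappa^2$, and \eqref{eq:null} gives $ts_j^2\lesssim\gamma\kappa$. By Lemma~\ref{lem:model}, and up to errors below $\gamma^2\le\gamma\beta$, the first $r$ columns of $X^{(i+1)}$ equal $S\Xs_{[r]}$, while the matrix $X'$ of its other columns satisfies $X'(X')^T=tS^2$. The three bounds follow.
\end{proof}

\section{Local behavior for vanishing regularization}\label{sec:local}
Lemma~\ref{lem:model} says nothing as $\gamma\searrow0$ for fixed $m$, and it cannot detect a single measurement. We now turn to this limit. Throughout the section, $0<\gamma\le\gamma_*$, so that $\beta\le\sqrt\gamma\le R^{-10}$.

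\subsection{Schur complement coordinates}
A matrix $X$ with invertible $X_{11}$ is determined by
\[
 E=\begin{pmatrix}E_1\\E_2\end{pmatrix}:=X_{[r]}-\Xs_{[r]},\qquad Y:=X_{12},\qquad Z:=X_{22}-KY,
\]
where $K:=X_{21}X_{11}^{-1}=E_2(\Xs_{11}+E_1)^{-1}$. We further define
\[
 H:=\begin{pmatrix}Y\\Z/\sqrt\gamma\end{pmatrix},\quad
 J:=\begin{pmatrix}I&0\\K&\sqrt\gamma I\end{pmatrix},\quad
 M(E):=\begin{pmatrix}X_{11}X_{11}^T+\gamma I&-\sqrt\gamma K^T\\-\sqrt\gamma K&I+KK^T\end{pmatrix}.
\]
Multiplying out $J^{-1}(X,\sqrt\gamma I)$ shows that
\begin{equation}\label{eq:factor}
 XX^T+\gamma I=J\big(M(E)+HH^T\big)J^T .
\end{equation}
The excess of the objective over its value at $\Xs$ is therefore
\begin{equation}\label{eq:excess}
 e_\gamma(X):=f_\gamma(X)-f_\gamma(\Xs)=\log\det\big(M(E)+HH^T\big)-\log\det M(0).
\end{equation}
Let $F$, $A$ and $B$ be the restrictions of $\cL$ to the positions of $X_{[r]}$, $X_{12}$ and $X_{22}$. They are independent, and the constraint $\cL(X)=y$ reads
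\begin{equation}\label{eq:constraint}
 F(E)+A(Y)+B(KY)+B(Z)=0 .
\end{equation}
The pair $(F,A)$ is the restriction of $\cL$ to the tangent space at $\Xs$, while the term $B(KY)$ stems from the curvature of $V_{\le r}$.

\subsection{Small singular values}
The matrix of $A$ has size $\ell\times(\ell-h)$. Let $\varrho_1\le\ldots\le\varrho_\ell$ be the square roots of the eigenvalues of $AA^T$, so that $\varrho_1=\ldots=\varrho_h=0$. We fix corresponding orthonormal eigenvectors as a function of $A$, and let $\Pi_j$ be the orthogonal projection onto the first $j$ of them.

\begin{lemma}\label{lem:gauss}
With probability at least $1-\delta/2$, the following holds.
\begin{enumerate}[label=(\roman*)]
 \item $\|\cL\|_2\lesssim1$, and $(A,B)$ has a right inverse of norm $\lesssim1$.
 \item For $nr\le j\le q$ and all $E$, we have $\varrho_j\lesssim j/\ell$ and $\|\Pi_jF(E)\|\gtrsim\sqrt{j/\ell}\,\|E\|$.
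 \item $\varrho_j\ge R^{-3}/4$ for $j>h+q$.
 \item For all $K'\in\R^{(n-r)\times r}$ and $Y\in\R^{r\times(m-r)}$,
 \[
  \|\Pi_{2q}B(K'Y)\|\lesssim\|K'\|\big(R^{-3/2}\|Y\|+R^3\|A(Y)\|\big).
 \]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{sec:app}. \end{proof}

We assume this event from now on. The dimension count enters through part (ii). The condition $\ell\ge\dim(V_{\le r})$ says exactly that $h\ge nr$, so that the measurements which are blind to $Y$ suffice to determine the $nr$ entries of $E$. Part (iv) says that the curvature term has little weight in the directions in which $A$ is weak.

\subsection{Descent in shrinking neighborhoods}
We consider the closed sets
\[
 \cU_\gamma:=\{X\in\cL^{-1}(y)\mid\|E\|\le R\beta,\ \|H\|^2\le R\beta\}.
\]
As $R\beta\le R^{-9}$, the block $X_{11}$ is invertible on $\cU_\gamma$, and there
\begin{equation}\label{eq:basic}
 \|K\|+\|M(E)-M(0)\|\lesssim\|E\|,\qquad \tfrac1{2Q}I\preceq M(E)+HH^T\preceq4I .
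\end{equation}
The derivatives of $K$ and $M$ with respect to $E$ are $\lesssim1$ as well.

\begin{proposition}\label{prop:local}
There is $1\le C_0\lesssim1$ such that all $\gamma\le\gamma_*$ and $X\in\cU_\gamma$ satisfy:
\begin{enumerate}[label=(\roman*)]
 \item $\|E\|\le C_0\sqrt\beta\,\|H\|$.
 \item $\frac18\|H\|^2-C_0\beta\le e_\gamma(X)\le C_0(\|H\|^2+\beta)$.
 \item If $\|H\|^2\ge C_0\beta$, then $f_\gamma(X)-f_\gamma(X^+)\ge(h_*/\ell)\,\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$: By \eqref{eq:constraint}, we have $\|A(Y)\|\lesssim\|E\|+\|Z\|\le R\beta+\sqrt{\gamma R\beta}$. Since $\|Y\|\le\sqrt{R\beta}$ and $\sqrt\beta\le R^{-5}$, Lemma~\ref{lem:gauss}(iv) yields
\begin{equation}\label{eq:gain}
 \|\Pi_{2q}B(K'Y)\|\lesssim R^{-1}\sqrt\beta\,\|K'\|\qquad\text{for all }K'.
\end{equation}
Let $j:=\max\{h_*,\lceil\ell\sqrt\gamma\rceil\}$. Then $nr\le j\le q$ and $j/\ell\ge\gamma/\beta$. If $j=h_*$, then $\varrho_j=0$, and otherwise $j\le2\ell\sqrt\gamma$. In both cases, $\|\Pi_jA\|_2=\varrho_j\lesssim\sqrt\gamma$. Applying $\Pi_j$ to \eqref{eq:constraint}, we obtain
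\[
 \sqrt{\gamma/\beta}\,\|E\|\lesssim\sqrt\gamma\,\|Y\|+R^{-1}\sqrt\beta\,\|E\|+\|Z\| .
\]
As $\sqrt\beta\le\sqrt{\gamma/\beta}$, the middle term is absorbed by the left-hand side. The other two sum to at most $2\sqrt\gamma\|H\|$.

$(ii)$: By \eqref{eq:excess} and \eqref{eq:basic}, $e_\gamma(X)=\log\det(I+M(0)^{-1}HH^T)+O(\|E\|)$. Since $Q^{-1}I\preceq M(0)\preceq2I$ and $\|H\|\le1$, the first term lies between $\|H\|^2/4$ and $Q\|H\|^2$. By $(i)$, the modulus of the second is at most $\|H\|^2/8+O(\beta)$.

$(iii)$: We construct an element of $\ker\cL$ that is almost radial in the coordinates $(E,Y,Z)$. For corrections $T$ and $U$, consider the direction
\[
 (\dot E,\dot Y,\dot Z):=(E,\ Y-T,\ Z-U).
\]
The induced derivative of $K$ is $\dot K=(E_2-KE_1)X_{11}^{-1}$. By $(i)$,
\begin{equation}\label{eq:Kdot}
 \|\dot K\|\lesssim\sqrt\beta\,\|H\|,\qquad\|\dot KY\|\lesssim\sqrt R\,\beta\,\|H\| .
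\end{equation}
The induced derivative $\dot X$ has the lower right block $\dot KY+K\dot Y+\dot Z$. By \eqref{eq:constraint}, it lies in $\ker\cL$ if and only if
\begin{equation}\label{eq:correct}
 A(T)+B(KT+U)=B(\dot KY).
\end{equation}
We claim that \eqref{eq:correct} has a solution with
\begin{equation}\label{eq:small}
 \|\dot H-H\|\le\|T\|+\|U\|/\sqrt\gamma\lesssim R^{-1}\|H\| .
\end{equation}
If $h\ge q$, then $\beta\le R^3\gamma$. In this case, $T=0$ and $U=\dot KY$ satisfy \eqref{eq:small} by \eqref{eq:Kdot}. If $h<q$, then Lemma~\ref{lem:gauss}(iii) provides $T_0$ with
\[
 A(T_0)=(I-\Pi_{2q})B(\dot KY),\qquad\|T_0\|\lesssim R^{7/2}\beta\|H\|\le R^{-6}\|H\| .
\]
The remaining defect is $z:=\Pi_{2q}B(\dot KY)-B(KT_0)$. By \eqref{eq:gain}, \eqref{eq:Kdot} and $\|K\|\lesssim R\beta$,
\[
 \|z\|\lesssim R^{-1}\beta\|H\|\le R^{-1}\sqrt\gamma\,\|H\| .
\]
By Lemma~\ref{lem:gauss}(i), $z=A(T_1)+B(U_1)$ with $\|T_1\|+\|U_1\|\lesssim\|z\|$. Then $T:=T_0+T_1$ and $U:=U_1-KT_1$ satisfy \eqref{eq:correct} and \eqref{eq:small}, which proves the claim.

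Let $\widehat M:=M(E)+HH^T$. We differentiate \eqref{eq:excess} and use \eqref{eq:basic}, \eqref{eq:small} and $(i)$:
\[
 2\langle WX,\dot X\rangle=\tr(\widehat M^{-1}\dot M)+2\tr(\widehat M^{-1}\dot HH^T)
 \ge\tfrac12\|H\|^2-O\big(R^{-1}\|H\|^2+\sqrt\beta\|H\|\big).
\]
This is at least $\|H\|^2/4$ if $\|H\|^2\ge C_0\beta$ and $C_0$ is large enough. Further,
\[
 J^{-1}\dot X=\begin{pmatrix}E_1&\dot Y\\(E_2-KE_1)/\sqrt\gamma&(\dot KY+\dot Z)/\sqrt\gamma\end{pmatrix},
\]
so \eqref{eq:factor} gives $\|W^{1/2}\dot X\|^2\lesssim\|H\|^2+\|E\|^2/\gamma\lesssim(\beta/\gamma)\|H\|^2$. With $\Xi=\dot X$ in \eqref{eq:descent}, we arrive at
\[
 f_\gamma(X)-f_\gamma(X^+)\gtrsim(\gamma/\beta)\|H\|^2\ge(h_*/\ell)\,C_0\beta .
\]
The implied constant does not depend on $C_0$, so enlarging $C_0$ finishes the proof.
\end{proof}

\section{Convergence and phase transition}\label{sec:conv}
\subsection{Convergence to the reference solution}
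It remains to check that each step gains more than the decline of $\gamma$ costs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:model} and~\ref{lem:gauss} do not depend on the sequence $\gamma^{(i)}$, and both hold with probability at least $1-\delta$. At the index $i_1$ of Proposition~\ref{prop:entry}, we have $\|K\|\lesssim\beta$ and hence $\|Z\|^2\lesssim\gamma\beta+\beta^3\lesssim\gamma\beta$. After enlarging $C_0$, we may thus assume $\|E\|+\|H\|^2\le C_0\beta$ at that index. Since $C_0$ does not depend on $c_1$, we may also assume $R\ge200\,C_0^2$ and $R\ge5nQ$. With $C_1:=4C_0^2$, we prove by induction that
\begin{equation}\label{eq:invariant}
 X^{(i)}\in\cU_{\gamma^{(i)}}\quad\text{and}\quad e_{\gamma^{(i)}}(X^{(i)})\le C_1\,\beta(\gamma^{(i)}),\qquad i\ge i_1 .
\end{equation}
For $i=i_1$, this follows from Proposition~\ref{prop:local}(ii). Let it hold for $i$, and write $\gamma=\gamma^{(i)}$, $\gamma'=\gamma^{(i+1)}$, $\beta=\beta(\gamma)$ and $X^+=X^{(i+1)}$.

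By Proposition~\ref{prop:local}(i) and (ii), every point of $\cU_\gamma$ with $e_\gamma\le C_1\beta$ satisfies
\begin{equation}\label{eq:interior}
 \|H\|^2\le40\,C_0^2\beta\le R\beta/5,\qquad\|E\|\le7C_0^2\beta\le R\beta/5 .
\end{equation}
Such a point is interior to $\cU_\gamma$ relative to $\cL^{-1}(y)$. As $e_\gamma\le C_1\beta$ on the segment from $X^{(i)}$ to $X^+$, this segment cannot leave $\cU_\gamma$. So $X^+$ satisfies \eqref{eq:interior}. Passing from $\gamma$ to $\gamma'\ge\gamma/2$ at most doubles $\|H\|^2$ and at most halves $\beta$. Therefore $X^+\in\cU_{\gamma'}$.

If $e_\gamma(X^{(i)})\ge C_1\beta/2$, then $\|H\|^2\ge C_0\beta$ at $X^{(i)}$, and Proposition~\ref{prop:local}(iii) applies. Otherwise, $e_\gamma(X^+)\le C_1\beta/2$. In both cases,
\[
 e_\gamma(X^+)\le(C_1-h_*/\ell)\,\beta .
\]
Let $\sigma_j$ be the singular values of $X^+$, and let $Z$ and $H$ refer to $X^+$ and $\gamma$. Subtracting $Z$ from the lower right block of $X^+$ leaves a matrix of rank $r$, so $\sum_{j>r}\sigma_j^2\le\|Z\|^2$. For $x\in[\gamma',\gamma]$, it follows that
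\[
 -\frac{\partial}{\partial x}e_x(X^+)\le\sum_{j\le r}\frac1{\sigma_j(\Xs)^2+x}+\sum_{j>r}\frac{\sigma_j^2}{x(\sigma_j^2+x)}
 \le nQ+\frac{4\|H\|^2}\gamma\le\frac{R\beta}\gamma .
\]
By \eqref{eq:beta}, we have $\varepsilon(R+C_1)\le h_*/\ell$ for large $C$. Hence
\[
 e_{\gamma'}(X^+)\le(C_1-h_*/\ell+\varepsilon R)\,\beta\le C_1(1-\varepsilon)\beta\le C_1\,\beta(\gamma').
\]
This proves \eqref{eq:invariant}.

For $i\ge i_1$, we conclude that $\|X^{(i)}-\Xs\|^2=\|E\|^2+\|Y\|^2+\|KY+Z\|^2\lesssim R\,\beta(\gamma^{(i)})$, which implies \eqref{eq:rate} by \eqref{eq:beta}. For $i<i_1$, the error is $\lesssim1$ by Proposition~\ref{prop:sorted}, while $\gamma^{(i)}\ge\gamma_*/2$ and $m/(k+1)\ge1/n$. So \eqref{eq:rate} holds for these indices as well.
\end{proof}

\subsection{Below and at the dimension count}
The failure below the threshold is the usual dimension argument, and it applies to every method.

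\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\ell<\dim(V_{\le r})$ and fix $\cL$. For any Borel map $\Phi:\R^\ell\to\R^{n\times m}$, the set of rank $r$ matrices with $\Phi(\cL(X))=X$ meets each fiber of $\cL$ at most once. The restriction of $\cL$ to the manifold of rank $r$ matrices is analytic. Outside a closed null set, it thus has locally constant rank and fibers of positive dimension. By Fubini's theorem, the set of recovered matrices is null. The law of $G_1G_2$ has a density on this manifold, and the limit of \eqref{eq:irls}, where it exists, is a Borel function of $y$. So the probability of recovery is zero.

For the second case, let $\delta=m^{-c}$. With probability $1-O(\delta)$ (here with an absolute constant), we have $\|G_1\|_2\le n\delta^{-1/2}$ by Markov's inequality, $\sigma_r(G_1)\ge\delta n^{-3/2}$ by \eqref{eq:square} below, and $\cond(G_2)\le3$ by \eqref{eq:DS} below. After normalizing $\Xs$, this gives $Q\le18\,m^{10c}$. For $c=1/(30C)$ and large $m$, we get $Q^C\le\sqrt m$ and $1-\nu\le\varepsilon$. For an operator with standard normal entries, $\|y\|^2/\|\Xs\|^2$ is $\chi^2_\ell$-distributed, so $\gamma^{(0)}\ge\sigma_1(\Xs)^2$ with probability $1-o(1)$. Theorem~\ref{thm:main} applies conditionally on $\Xs$, as it holds for all admissible sequences at once.
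\end{proof}

At $\ell=\dim(V_{\le r})$, recovering $\Xs$ is more than solving the ARM problem.

\begin{example}\label{ex:nonunique}
Let $n=2$, $r=1$, $\ell=m+1$ and $\Xs=e_1v^T$, with $m$ even. Write $\cL(uw^T)=(u_1A_1+u_2A_2)w$ for $A_1,A_2\in\R^{\ell\times m}$. The binary form $p(u):=\det(u_1A_1+u_2A_2\mid y)$ has degree $m$. Since $y=A_1v$, we have $p(1,x)=-x\det(A_1+xA_2\mid A_2v)$, so the root $u=e_1$ is almost surely simple. As $m$ is even, there is a second real root. Rank deficient $(m+1)\times m$ matrices have codimension two, so almost surely $u_1A_1+u_2A_2$ has full column rank for all $u\ne0$. The second root therefore yields a second rank one matrix in $\cL^{-1}(y)$. By Theorem~\ref{thm:main}, IRLS-$0$ with slow decay nevertheless selects $\Xs$ with probability tending to one as $m\to\infty$.
\end{example}

\section{Conclusions and outlook}
For Gaussian measurements of sufficiently wide matrices, the phase transition of IRLS-$0$ with slowly decaying $\gamma$ coincides with the dimension of the low rank variety, to the last measurement. In this regime, neither the nonconvexity of $f_\gamma$ nor the unknown rank costs any data, which confirms what the experiments in \cite{Kr} suggested. Our bound pays for a small surplus $k$ only in time, through the factor $m/(k+1)$.

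Three limitations remain. First, the exponent $C$ produced by the proof is large, and the theorem does not cover the square matrices used in \cite{Kr}. Second, we have proved that the rate in \eqref{eq:schedule} is sufficient, but not that a faster decline fails. Third, the proof uses Gaussian operators and weights on the short side of the matrix. Sampling operators, complementary weights and the alternating method of \cite{Kr} require further ideas.

\appendix
\section{(Remaining proofs)}\label{sec:app}
We use the following facts on a matrix $G\in\R^{p\times p'}$, $p\ge p'$, with independent standard normal entries. By \cite[Theorem II.13]{DS}, for $x\geq0$,
\begin{equation}\label{eq:DS}
 \mathbb P\big(\sqrt p-\sqrt{p'}-x\le\sigma_{p'}(G)\le\sigma_1(G)\le\sqrt p+\sqrt{p'}+x\big)\ge1-2e^{-x^2/2}.
\end{equation}
Now let $p=p'$. By a theorem of Szarek \cite{Sz}, there are absolute constants $c',C'>0$ such that
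\begin{equation}\label{eq:Sz}
 \mathbb P\big(\sigma_{p+1-j}(G)>C'j/\sqrt p\big)\le C'e^{-c'j^2},\qquad1\le j\le p/2 .
\end{equation}
Moreover, $\|G^{-1}\|^2$ is the sum of the inverse squared distances of each column to the span of the others. Each distance is the modulus of a standard normal variable, whence
\begin{equation}\label{eq:square}
 \mathbb P\big(\sigma_p(G)<x\,p^{-3/2}\big)\le x .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
We use the leave-one-out method for sample covariance matrices \cite{SB}. Since $X_D$, $S$ and $t$ are invariant under scaling of $D$, it suffices to consider $2I\preceq D\preceq2R^{22}I$. We first work on the larger set $\mathcal D:=\{I\preceq D\preceq3R^{22}I\}$.

Let $L_j\in\R^{\ell\times n}$ be the part of $\cL$ that acts on column $j$, and let $\Gamma:=\sum_{j\le m}L_jDL_j^T$. Column $j$ of $X_D$ is $DL_j^T\Gamma^{-1}y$. Let $\mathcal I$ be a singleton or the set $\{1,\ldots,r\}$. Define $L_{\mathcal I}:=(L_j)_{j\in\mathcal I}$ and $\Gamma_{\mathcal I}:=\sum_{j\notin\mathcal I}L_jDL_j^T$. Since $n(m-r)\ge(1+\frac1{4n})\ell$, it follows from \eqref{eq:DS} that with probability at least $1-\delta/4$,
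\begin{equation}\label{eq:wellcond}
 \|\cL\|_2\lesssim1,\qquad\Gamma_{\mathcal I}\succeq(20n)^{-2}I\quad\text{for all }\mathcal I\text{ and all }D\in\mathcal D .
\end{equation}
For fixed $D$, the matrix $L_{\mathcal I}$ is independent of $\Gamma_{\mathcal I}$. Given the latter, $L_{\mathcal I}^T\Gamma_{\mathcal I}^{-1}L_{\mathcal I}$ has mean $(\tr\Gamma_{\mathcal I}^{-1}/\ell)\,I$. By Bernstein's inequality in an eigenbasis of $\Gamma_{\mathcal I}$, each entry deviates by more than $\|\Gamma_{\mathcal I}^{-1}\|_2\,m^{-1/4}$ with probability at most $2e^{-c''\sqrt m}$, for an absolute $c''>0$. We take a union bound over all entries, all $\mathcal I$, and an $m^{-1/4}$-net of $\mathcal D$ with at most $m^{n^2}$ points. This costs probability at most $\delta/4$.

Under \eqref{eq:wellcond}, the map $D\mapsto\Gamma_{\mathcal I}^{-1}$ has a Lipschitz constant $\lesssim1$, and $|\tr\Gamma^{-1}-\tr\Gamma_{\mathcal I}^{-1}|\le nr\|\Gamma^{-1}_{\mathcal I}\|_2\lesssim1$. With $\tau:=\tr\Gamma^{-1}/\ell$, we thus have
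\[
 L_{\mathcal I}^T\Gamma_{\mathcal I}^{-1}L_{\mathcal I}=\tau I+O_R(m^{-1/4})
\]
uniformly on $\mathcal D$, where $\tau+1/\tau\lesssim_R1$. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
 L_{\mathcal I}^T\Gamma^{-1}L_{\mathcal I}=\big(I\otimes D+(L_{\mathcal I}^T\Gamma_{\mathcal I}^{-1}L_{\mathcal I})^{-1}\big)^{-1}
 =I\otimes(D+\tau^{-1}I)^{-1}+O_R(m^{-1/4}).
\end{equation}
Inserting the singletons into $\ell=\sum_j\tr(DL_j^T\Gamma^{-1}L_j)$ yields
\[
 \alpha=\tr D(D+\tau^{-1}I)^{-1}+O_R(m^{-1/4}).
\]
Between $\kappa$ and $1/\tau$, the derivative of $x\mapsto\tr D(D+xI)^{-1}$ has modulus $\gtrsim_R1$. Hence $1/\tau=\kappa+O_R(m^{-1/4})$. For $\mathcal I=\{1,\ldots,r\}$, we have $y=L_{\mathcal I}\,\mathrm{vec}(\Xs_{[r]})$. So \eqref{eq:woodbury} proves the first assertion, as well as
\[
 \varphi(D):=y^T\Gamma^{-1}y=\bar\varphi(D)+O_R(m^{-1/4}),\qquad\bar\varphi(D):=\tr\Sigma\,(D+\kappa(D)I)^{-1}.
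\]
The function $\varphi$ is convex, with $\nabla\varphi=-D^{-1}X_DX_D^TD^{-1}$. Implicit differentiation gives
\[
 \nabla\kappa=\frac{\kappa\,(D+\kappa I)^{-2}}{\tr D(D+\kappa I)^{-2}},\qquad
 \nabla\bar\varphi=-(D+\kappa I)^{-1}(\Sigma+tI)(D+\kappa I)^{-1},
\]
and the second derivative of $\bar\varphi$ is $\lesssim_R1$ on $\mathcal D$. Let now $2I\preceq D\preceq2R^{22}I$, let $\Xi$ be symmetric with $\|\Xi\|=1$, and let $\xi:=m^{-1/8}$. By convexity,
\[
 \langle\nabla\varphi(D),\Xi\rangle\le\frac{\varphi(D+\xi\Xi)-\varphi(D)}\xi\le\langle\nabla\bar\varphi(D),\Xi\rangle+O_R(m^{-1/8}).
\]
As $\Xi$ is arbitrary, $\nabla\varphi=\nabla\bar\varphi+O_R(m^{-1/8})$. Multiplying by $D$ on both sides proves the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We show that each part fails with probability at most $\delta/8$, where for $(iv)$ we assume $(i)$ and $(iii)$.

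$(i)$: This follows from \eqref{eq:DS}, since $(A,B)$ has $n(m-r)\ge(1+\frac1{4n})\ell$ columns.

$(ii)$: Let $j_0\lesssim1$ be an integer that exceeds a large absolute multiple of $nr+\log(2/\delta)$. We append independent Gaussian columns to $\sqrt\ell A$ to obtain a square matrix $G$. Then $\ell AA^T\preceq GG^T$, so \eqref{eq:Sz} gives $\varrho_j\le C'j/\ell$ except with probability $C'e^{-c'j^2}$. Conditionally on $A$, the map $\sqrt\ell\,\Pi_jF$ is a standard Gaussian $j\times nr$ matrix. For $j\ge j_0$, \eqref{eq:DS} bounds its smallest singular value from below by $\sqrt j/2$, except with probability $2e^{-j/32}$. Summed over $j_0\le j\le q$, these probabilities are at most $\delta/16$.

For $nr\le j<j_0$, we use $\varrho_j\le\varrho_{j_0}\lesssim1/\ell$. By \eqref{eq:square} with $p=nr$ and $x=\delta/16$, we also have $\|\Pi_jF(E)\|\ge\|\Pi_{nr}F(E)\|\gtrsim\ell^{-1/2}\|E\|$. This suffices as $j_0\lesssim1$.

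$(iii)$: Delete $q$ columns of $A$. By \eqref{eq:DS}, the $\ell-h-q$ singular values of the remaining matrix are at least
\[
 1-\sqrt{1-q/\ell}-R^{-3}/4\ge R^{-3}/4,
\]
except with probability $2\exp(-\ell R^{-6}/32)$. By interlacing, the same bound holds for the $\ell-h-q$ largest singular values of $A$.

$(iv)$: Let $\mathcal Y$ be spanned by the right singular vectors of $A$ for its $q$ smallest singular values, and split $Y=Y'+Y''$ with $Y'\in\mathcal Y$ and $Y''\perp\mathcal Y$. By $(iii)$, $\|Y''\|\le4R^3\|A(Y)\|$, which together with $(i)$ bounds the contribution of $Y''$. Now let $K'$ be one of the $r(n-r)$ matrix units. The space $K'\mathcal Y$ has dimension at most $q$, and both this space and $\Pi_{2q}$ are independent of $B$. By \eqref{eq:DS}, the restriction of $\Pi_{2q}B$ to $K'\mathcal Y$ has norm at most $4\sqrt{q/\ell}\lesssim R^{-3/2}$, except with probability $2e^{-q/2}$. A union bound over the matrix units and linearity in $K'$ finish the proof.
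\end{proof}

\end{document}
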